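\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fam}{\mathfrak{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Price of an Unknown Dose--Response Model\\ in Policy Learning for Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy learning for a continuous treatment when the planner does not know which restriction on the dose--response curves is correct. The candidate models are convex sets of curves, one of which contains the conditional curve at every covariate value. Under unconfoundedness, overlap, bounded outcomes, a known propensity score and a weak continuity condition, we convert any rule for choosing one dose without covariates into a policy learner that satisfies an oracle inequality. Under every candidate model, the learner inherits the rule's guarantee at accuracy $\sqrt{(V+w)/n}$, up to logarithms. Here $V$ is the VC dimension of the benchmark policies and $w$ is the largest number of mutually non-nested models. For finite $w$, the regret exponents that can be attained simultaneously are therefore the same with and without covariates. The linear price in $w$ is real. If the covariate-free rate is $n^{-a}$ with $0<a\le1$, the worst-case cost of not knowing the model is $(\min\{w,n^{a/(a+1)}\}/n)^a$ up to logarithms, even with two policies. The oracle inequality extends to estimated propensity scores. The learner may randomize and leave the benchmark class, and it is not computationally efficient.
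\end{abstract}

\section{Introduction}

Prices, transfers and training durations are continuous policy instruments. A planner who wants to personalize them from data has two modeling choices to make. The first is how rich a class of policies to consider. The second is what to assume about the way outcomes respond to the dose. The second choice cannot be avoided, because almost nobody in the sample received exactly the dose that a given policy prescribes. Smoothness, diminishing returns and downward-sloping demand are all plausible assumptions. They call for different procedures and give different rates, and the planner seldom knows which one holds.

For binary treatments, only the first choice arises, and it is well understood. Building on \citet{manski}, \citet{kt} and \citet{aw} show that the welfare regret over a class of VC dimension $V$ is of order $\sqrt{V/n}$. \citet{mt} select the class from the data. Selection is cheap in that setting because the welfare of each candidate has an unbiased estimator.

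For continuous treatments, \citet{kz} estimate welfare by kernel smoothing, \citet{demirer} impose a known functional form, and \citet{xu} study pricing under a given order of smoothness. \citet{afx} make both choices from the data. They select a bandwidth and a sieve dimension jointly and prove an oracle inequality. Two features of their solution motivate this paper. Their optimal bandwidth, $(V/n)^{1/(2r+1)}$ under smoothness $r$, is the one that suits a problem with \emph{no covariates} and $n/V$ observations. They also estimate $r$ from a regression with no covariates, under conditions that tie this regression to the conditional curves. This suggests a general question. If one can adapt to an unknown dose--response model when choosing a single dose for everyone, can one also adapt when learning a personalized policy, and at what price?

We answer this question for families of convex models. We assume unconfoundedness, overlap, bounded outcomes and a one-sided continuity condition in the dose. We assume nothing about how the curve varies with the covariates within the true model. The answer depends on the \emph{width} $w$ of the family, the largest number of models none of which contains another. A whole scale of H\"older balls has width one. With a known propensity score, Theorem~\ref{thm:main} converts any covariate-free rule into a policy learner with an oracle inequality over a sieve. Under every model, the learner performs as the rule would with the accuracy of $n/(V+w)$ observations, up to logarithms. Consequently, for finite width, a list of regret exponents is simultaneously attainable in policy learning if and only if it is attainable without covariates (Corollary~\ref{cor:equiv}).

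One would expect a choice among $w$ models to cost $\log w$. Theorem~\ref{thm:width} shows that it can cost $w$, and determines where this cost stops growing. If the covariate-free rate is $n^{-a}$ with $0<a\le 1$, the worst case over families is $(\min\{w,n^{a/(a+1)}\}/n)^a$ up to logarithms. For example, for each $n$ there is a problem with two policies in which regret is nearly $n^{-1/2}$ if the model is known, and nearly $n^{-1/2}$ if there are no covariates. With covariates and an unknown model, every learner has regret of order at least $n^{-1/3}$.

As an application, we obtain one learner that attains three rates up to logarithms, for every VC class. They are $(V/n)^{r/(2r+1)}$ for curves in a H\"older ball of unknown order $r\in[1,\bar r]$, $(V/n)^{2(r-1)/(2r+1)}$ if the curves are also strongly concave and $r\ge2$, and $(V/n)^{1/3}$ for possibly discontinuous revenue curves. None of these exponents can be improved. The second rate is faster than root-$n$ when $r>5/2$, and for $r>2$ it is in general out of reach of empirical welfare maximization.

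Our results concern what the data permit, and the procedure is not computationally efficient. The learned policy may randomize and need not belong to the benchmark class, although it uses only the covariates that the class uses. Corollary~\ref{cor:inclass} returns a member of the class when the covariate-free input is a curve estimator.

Section~\ref{sec:setup} describes the problem. Section~\ref{sec:ipw} gives the procedure and the main results. Section~\ref{sec:dd} allows an estimated propensity score, and Section~\ref{sec:examples} contains the application. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

\subsection{Population model}

We observe $n\ge9$ iid copies of $(Y,T,X)$, where $T\in[0,1]$ is the dose, $X$ is a vector of covariates and $Y=Y(T)$. Fix a probability measure $\nu$ on $[0,1]$, usually the uniform one. Write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the inner product, norm and distance in $L_2(\nu)$. The law of $T$ given $X=x$ has a density $f(t|x)$ with respect to $\nu$, the propensity score. The conditional dose--response function $m(t,x)\equiv\E[Y(t)|X=x]$ is jointly measurable.

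A \emph{curve} is an upper semicontinuous function $\mu:[0,1]\to[-1/2,1/2]$. A \emph{lottery} $P$ is a distribution over doses, and $\mu(P)\equiv\int\mu\,dP$. A policy $\pi$ assigns a dose or a lottery to each $x$. We write
\[
W(\pi)\equiv\E[m(\pi(X),X)],\qquad W^*(\Pi)\equiv\sup_{\pi\in\Pi}W(\pi).
\]
The benchmark is a class $\Pi_\infty$ of deterministic policies with a sieve $\Pi_1\subset\Pi_2\subset\dots\subset\Pi_\infty$. Let $V_k<\infty$ be the larger of $1$ and the VC dimension of the subgraphs $\{(x,t):t<\pi(x)\}$, $\pi\in\Pi_k$. To avoid measurability questions, we take each $\Pi_k$ to be countable, for instance by using rational coefficients.

A \emph{model} $\M$ is a nonempty convex set of curves. Smoothness balls, linear specifications, monotonicity and concavity all define models. The planner considers a possibly infinite family $\Fam$ of models. Its \emph{width} $w$ is the least number of chains under inclusion that cover it. By the theorem of \citet{dilworth}, a finite width equals the largest number of mutually non-nested models.

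\subsection{Treatment choice without covariates}

When everyone has the same curve $\mu$, the regret of a lottery is $\reg(\mu,P)\equiv\max_t\mu(t)-\mu(P)$. We use two descriptions of what the planner knows about $\mu$.

A \emph{sample rule} chooses a lottery from $s$ iid pairs $(T,Y)$ with $T\sim\nu$, $Y\in\{-1,1\}$ and $\E[Y|T]=\mu(T)$. Let $R^*(s;\M)$ be the minimax expected regret of sample rules over $\mu\in\M$.

A \emph{dose rule} is given an approximation to $\mu$ and a bound on its error. Let $\G\equiv\{g\in L_2(\nu):|g|\le1/2\}$. A dose rule assigns a lottery $p_u(g)$ to each $g\in\G$ and each radius $u>0$. Its performance on a model is measured by
\begin{align*}
\R(u;\M)&\equiv\sup\{\reg(\mu,p_u(g)):\mu\in\M,\ g\in\G,\ \|\mu-g\|\le u\},\\
\rho(\eps;\M)&\equiv\sup_{u>0}\ \min\{1,\eps^2/u^2\}\,\R(u;\M).
\end{align*}
The envelope $\rho$ is nondecreasing in $\eps$, and $\rho/\eps^2$ is nonincreasing. If $\R(u;\M)\le Cu^{2a}$ for all $u$, with $0<a\le1$, then $\rho(\eps;\M)\le C\eps^{2a}$.

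Radius $u$ corresponds to about $u^{-2}$ observations. The proof of Corollary~\ref{cor:equiv} makes this precise by turning sample rules into dose rules. A dose rule is not told the model, so the list $(\rho(\cdot\,;\M))_{\M\in\Fam}$ records how well it adapts.

\section{Learning with Known Propensity Score}\label{sec:ipw}

\subsection{Implementation}\label{sec:impl}

The curves $m(\cdot,x)$ cannot be estimated, since they may vary arbitrarily with $x$. We instead build a \emph{forecast} of the curve and apply a given dose rule to it. The forecast only has to withstand a finite set of \emph{challengers}. Each challenger proposes another curve and gains weight when that curve predicts the next outcome better.

\paragraph{Basic procedure}
The inputs are $n$ observations, a radius $\eps$, a set of $N$ policies that each take countably many values, models $\M_1,\dots,\M_L$, and positive numbers $\delta_l\ge\rho(\eps;\M_l)$. Let $\kappa\ge1$ be an upper bound on $1/f$, and set
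\[
\gamma_l\equiv8\delta_l/\eps^2,\qquad\lambda\equiv1/(64\kappa),\qquad b\equiv128\kappa\log(2Ln^2)+4 .
\]
There is a challenger $e=l$ for each model, with initial weight $q_e=1/(2L)$. There is a challenger $e=(\pi,l)$ for each policy and model, with $q_e=1/(2LN)$. All models start out active. Fix an enumerated countable dense set $\G_0\subset\G$. For $i=1,\dots,n$, do the following.

\begin{enumerate}[label=(\roman*)]
\item \emph{Dose.} For $g\in\G_0$, let
\[
u_i(g)\equiv\eps+2\max_{l\text{ active}}\dist(g,\M_l),\qquad P_i(g)\equiv p_{u_i(g)}(g).
\]
An empty maximum is zero.

\item \emph{Challenge.} At forecast $g$ and covariate value $x$, challenger $l$ proposes the projection $c_l(g,x)$ of $g$ on the closure of $\M_l$. Challenger $(\pi,l)$ proposes a nearby curve under which $\pi$ does well against $P_i(g)$:
\begin{equation}\label{eq:challenge}
c_{\pi,l}(g,x)\equiv\argmax_{\mu\in\M_l}\big\{\mu(\pi(x))-\mu(P_i(g))-\gamma_l\|\mu-g\|^2\big\}.
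\end{equation}
This means the $L_2(\nu)$ limit of a maximizing sequence (Lemma~\ref{lem:challenge}). Let $\bar c(g,x)$ be the average of all proposals under the current normalized weights.

\item \emph{Forecast.} Let $g^1$ be the first element of $\G_0$. Let $g^{\tau+1}$ be the first element of $\G_0$ within $n^{-2}$ of $(1-1/n)g^\tau+\bar c(g^\tau,x)/n$. Let $Q_i(x)$ be the uniform distribution on the list $g^1,\dots,g^{n^2}$. Let $\hat\pi_i(x)$ be the average of $P_i(g)$ over $g\sim Q_i(x)$.

\item \emph{Update.} Draw $g_i\sim Q_i(X_i)$. With $v=c_e(g_i,X_i)-g_i$, multiply the weight of challenger $e$ by $\exp(z_{i,e})$, where
\begin{equation}\label{eq:score}
z_{i,e}\equiv\lambda\big(U_i(v)-\|v\|^2/4\big),\qquad U_i(v)\equiv\frac{v(T_i)Y_i}{f(T_i|X_i)}-\langle v,g_i\rangle .
\end{equation}

\item \emph{Discard.} Deactivate each model with $\sum_{j\le i}\dist(g_j,\M_l)^2>b$.
\end{enumerate}
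The output is the mixture $n^{-1}\sum_i\hat\pi_i$. The lotteries and proposals above range over countable sets. Hence every step is measurable, and the output takes countably many values.

\paragraph{The list of models}
Cover $\Fam$ by $w$ chains. For each chain and each $\delta\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, form the union of the members of the chain with $\rho(\eps;\M)\le\delta$. Each nonempty union is convex and has $\rho(\eps;\cdot)\le\delta$. These unions and their values of $\delta$ are the list used at radius $\eps$. It has length $L\le w(2+\log_2n)$, and every $\M\in\Fam$ lies in some $\M_l$ with
\begin{equation}\label{eq:list}
\delta_l\le2\rho(\eps;\M)+1/n .
\end{equation}

\paragraph{Sieve selection}
Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. Let $K=\lceil\exp(\log^2n)\rceil$. Round each dose to the largest multiple of $1/K$ strictly below it, keeping $0$ fixed. For $0\le j\le\log_2n$, let $\Pi^{(j)}$ be the union of the $\Pi_k$ with $V_k\le2^j$, and put $\eps_{(j)}^2=(2^j+w)(\log^2n)/n$. Skip empty classes. If all are empty, return any policy.
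\begin{enumerate}
\item For each $j$, keep one rounded policy from $\Pi^{(j)}$ for each pattern of rounded doses on the covariates in the first part.
\item On the second part, run the basic procedure with these policies and radius $\eps_{(j)}$. Call the output $\hat\pi^{(j)}$.
\item On the third part, run it with the policies $\{\hat\pi^{(j)}\}_j$ and radius $\eps_{(0)}$. The output is $\hat\pi$.
\end{enumerate}
The final policy depends on $x$ only through the doses that the benchmark policies assign to $x$.

\subsection{Finite sample properties}

\begin{assumption}[Unconfoundedness]\label{as:unc}
$\{Y(t)\}_{t\in[0,1]}$ is independent of $T$ given $X$, so that $\E[Y|T,X]=m(T,X)$.
\end{assumption}

\begin{assumption}[Boundedness and overlap]\label{as:bdd}
$|Y(t)|\le1$, and $f\ge1/\kappa$ for a known $\kappa$.
\end{assumption}

\begin{assumption}[Unknown model]\label{as:model}
The family $\Fam$ has finite width $w$. Some unknown $\M\in\Fam$ contains $m(\cdot,X)$ almost surely.
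\end{assumption}

\begin{assumption}[One-sided continuity]\label{as:cont}
Each model in $\Fam$ has constants $H,\beta>0$ such that its curves satisfy $\mu(t')\ge\mu(t)-H(t-t')^\beta$ for $t'\le t$.
\end{assumption}

The numerical bounds on outcomes and curves are a normalization. Assumption~\ref{as:cont} permits downward jumps. It serves only to justify rounding, and the procedure does not use $H$ or $\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:unc}--\ref{as:cont} hold, and put $\eps_k^2\equiv(V_k+w)(\log^2n)/n$. For every dose rule, the policy $\hat\pi$ of Section~\ref{sec:impl} satisfies
\[
\E\big[W^*(\Pi_\infty)-W(\hat\pi)\big]\le\inf_{k\ge1}\Big\{W^*(\Pi_\infty)-W^*(\Pi_k)+C\big(\rho(\eps_k;\M)+\eps_k^2\big)\Big\}+Hn^{-\beta\log n},
\]
where $C$ depends only on $\kappa$.
\end{theorem}

The procedure is told neither $k$ nor $\M$. The bound holds for every model in $\Fam$ that contains the conditional curves, and so for the most favorable one. At the level of exponents, the reduction is an equivalence.

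\begin{corollary}\label{cor:equiv}
Let $\Fam$ have finite width and satisfy Assumption~\ref{as:cont}. For any function $a:\Fam\to(0,1]$, the following are equivalent. The $o(1)$ terms may depend on $\M$ and $\kappa$.
\begin{enumerate}[label=(\arabic*)]
\item There is one sequence of sample rules whose worst-case expected regret on each $\M\in\Fam$ is at most $s^{-a(\M)+o(1)}$.
\item For every sieve, there is one sequence of policy learners such that, for each $\M\in\Fam$,
\[
\E\big[W^*(\Pi_\infty)-W(\hat\pi)\big]\le\inf_{k\ge1}\Big\{W^*(\Pi_\infty)-W^*(\Pi_k)+n^{o(1)}(V_k/n)^{a(\M)}\Big\}
\]
uniformly over populations with known $f$ that satisfy Assumptions \ref{as:unc}--\ref{as:bdd} and have curves in $\M$.
\end{enumerate}
\end{corollary}

We next ask whether both terms in $V_k+w$ are needed. A standard direct-sum argument shows that the first is needed for every model, even a known one.

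\begin{proposition}\label{prop:V}
Let $\M$ satisfy Assumption~\ref{as:cont}. Suppose that $\Pi$ realizes every vector of rational doses at some $V$ covariate values. Then for every learner there is a population with $f\equiv1$ and curves in $\M$ such that
\[
\E[W^*(\Pi)-W(\hat\pi)]\ge\tfrac12R^*(\lceil2n/V\rceil;\M).
\]
\end{proposition}

The policies that are constant on each of $V$ cells form such a class, with VC dimension $V$. The next theorem determines the worst-case price of the width.

\begin{theorem}\label{thm:width}
Fix $a\in(0,1]$ and put $w_n\equiv\min\{w,n^{a/(a+1)}\}$.
\begin{enumerate}[label=(\arabic*)]
\item Let Assumptions \ref{as:unc}--\ref{as:cont} hold. Suppose that a dose rule has $\rho(\eps;\M')\le C_0\eps^{2a}$ for all $\M'\in\Fam$ and $\eps\ge n^{-1/2}$. Then there is a learner, not depending on $\M$, whose expected regret is at most
\[
\inf_{k\ge1}\Big\{W^*(\Pi_\infty)-W^*(\Pi_k)+C\log^2(wn)\Big(\frac{V_k+w_n}{n}\Big)^a\Big\}+Hn^{-\beta\log n},
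\]
where $C$ depends only on $\kappa$ and $C_0$.
\item Let $\nu$ be uniform. For all $n\ge9$ and $w\ge2$, there are a family of at most $w$ models of $50n$-Lipschitz curves and a class $\Pi$ of two policies with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Some dose rule satisfies the hypothesis of (1) with a universal $C_0$. For each $s\le n$, some sample rule has expected regret at most $C(\log n/s)^a$ on every model, with a universal $C$.
\item For every learner, there is a population with $f\equiv1$ and curves in one of the models such that
\[
\E[W^*(\Pi)-W(\hat\pi)]\ge\tfrac1{80}(w_n/n)^a .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

In the problem of part (2), a planner who knows the model can apply Theorem~\ref{thm:main} with $w=1$ and obtain regret $O((\log^2n/n)^a)$. Taking $a=1/2$ and $w\ge n^{1/3}$ gives the gap between $n^{-1/2}$ and $n^{-1/3}$ described in the Introduction. This is a worst case over families. A particular family of large width may cost less.

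\subsection{Discussion}

\paragraph{Comparison with the literature}
The oracle inequality of \citet{afx} adds the terms $\sqrt{V_k/(nh)}+h^r$ to the welfare deficiency. Their feasible procedure estimates $r$ consistently from $\E[Y|T]$, and their remainder is bounded in probability. Theorem~\ref{thm:main} does not require the model to be identified, bounds expected regret uniformly, and covers restrictions other than smoothness. It pays logarithmic factors and is harder to compute. Adaptation in the style of \citet{lepski} has been used for policy evaluation by \citet{su}. \citet{cailow} study adaptive estimation of linear functionals over convex classes. Those methods compare estimates, whereas a good decision can have smaller regret than the error of any welfare estimate.

For one known convex model, the closest results use the decision-estimation coefficient. \citet{frss}, building on \citet{lg}, bound regret by this coefficient for the convex hull and by the logarithm of the number of decisions. \citet{cr} allow an unknown constraint set from a given collection and apply their theory to contextual bandits. The quantity $\R$, minimized over dose rules, is an offline constrained coefficient of this kind. The preprint \citet{dem} relates such a coefficient to the minimax risk of offline bandits through a quadratic extension property of convex classes. Lemma~\ref{lem:extend} is a version of that property. We therefore do not regard the single-model case as our contribution. What is new is the transfer of a \emph{separate} covariate-free guarantee for each model, and the determination of its price.

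The forecasting step follows the idea of defensive forecasting \citep{vts}. Step (iii) solves an expected variational inequality, a device used for calibration by \citet{fp}. Acting on a forecast that a set of tests cannot refute is also the idea behind \citet{gopalan}.

\paragraph{Theoretical challenges}
A holdout sample does not solve the selection problem directly, because validating a continuous policy itself requires a model. Nor can the family be replaced by its convex hull, which may be much harder than each member.

Without covariates, a model either passes near the true curve or can be rejected. With covariates, a model can miss by $\sqrt{w/n}$ on a fraction $1/w$ of the population and go undetected. Different models can miss on different subpopulations. Then, for every individual, some model that cannot be rejected disagrees with the others by $\sqrt{w/n}$. The lower bound builds this situation. The upper bound responds to it in step (i), by enlarging the radius wherever the active models disagree. Step (v) limits the total disagreement. Its threshold $b$ does not involve the number of policies, which is why $V_k$ and $w$ add rather than multiply.

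\subsection{Policies within the class}

Sometimes the policy must belong to $\Pi_\infty$. In that case we replace the dose rule by a \emph{curve estimator}, which assigns a curve $E_u(g)$ to each $(g,u)$. Define $\rho^{\rm est}$ as $\rho$, with $\sup_t|\mu(t)-E_u(g)(t)|$ in place of $\reg(\mu,p_u(g))$.

\begin{corollary}\label{cor:inclass}
Let Assumptions \ref{as:unc}--\ref{as:model} hold, and let $|\mu(t)-\mu(t')|\le H|t-t'|^\beta$ on $\M$. For every curve estimator, there is a learner $\hat\pi\in\bigcup_k\Pi_k$, not depending on $\M$, whose expected regret is at most
\[
\inf_{k\ge1}\Big\{W^*(\Pi_\infty)-W^*(\Pi_k)+C\big(\rho^{\rm est}(\eps_k;\M)+\eps_k\big)\Big\}+2Hn^{-\beta\log n},
\]
where $C$ depends only on $\kappa$.
\end{corollary}

\section{Learning with Observational Data}\label{sec:dd}

When $f$ is unknown, let $\hat f>0$ and $\hat m$ be estimates from an independent sample. Replace the score in \eqref{eq:score} by the doubly robust score
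\begin{equation}\label{eq:dr}
U_i(v)\equiv\langle v,\hat m(\cdot,X_i)-g_i\rangle+v(T_i)\frac{Y_i-\hat m(T_i,X_i)}{\hat f(T_i|X_i)} .
\end{equation}
Its bias is governed by $d(t,x)\equiv\big(f(t|x)/\hat f(t|x)-1\big)\big(m(t,x)-\hat m(t,x)\big)$.

\begin{assumption}[Nuisance estimates]\label{as:nuis}
For a known $\eta\ge0$, with probability at least $1-\alpha_n$,
\[
|\hat m|\le1/2,\qquad1/\hat f\le\kappa,\qquad f/\hat f^2\le\kappa,\qquad\E_X\|d(\cdot,X)\|^2\le\eta^2 .
\]
\end{assumption}

Add $10n\eta^2$ to the threshold $b$ of the basic procedure, and add $w\eta^2\log n$ to each $\eps_{(j)}^2$. Call the resulting policy $\hat\pi^{\rm DD}$.

\begin{theorem}\label{thm:dd}
Under Assumptions \ref{as:unc}--\ref{as:nuis}, the bound of Theorem~\ref{thm:main}, plus $\alpha_n$, holds for $\hat\pi^{\rm DD}$ with
\[
\eps_k^2\equiv(V_k+w)(\log^2n)/n+w\eta^2\log n .
\]
\end{theorem}

Thus, if $\eta=O(n^{-1/2})$, estimating the propensity score costs only a constant factor and the term $\alpha_n$. This requirement is the same for every model, and $\hat m$ need not belong to any model. It is a mean-square condition on a product of errors, so it is not comparable with the sup-norm conditions of \citet{afx}.

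\section{Dose--Response Model Construction}\label{sec:examples}

Let $\nu$ be uniform, and fix $B\ge4$ and $\bar r\ge2$. Consider three kinds of models.
\begin{itemize}
\item \emph{Smooth response.} For $r\in[1,\bar r]$, let $\ell=\lceil r\rceil-1$. The model $\mathcal H_r$ contains the curves whose derivatives up to order $\ell$ are bounded by $B$ and satisfy $|\mu^{(\ell)}(t)-\mu^{(\ell)}(t')|\le B|t-t'|^{r-\ell}$.
\item \emph{Diminishing returns.} For $r\in[2,\bar r]$, the model $\mathcal C_r$ contains the $\mu\in\mathcal H_r$ for which $\mu(t)+t^2/2$ is concave.
\item \emph{Pricing.} The model $\mathcal P$ contains the revenue curves $t\,\mathbb P(\xi\ge t)$, where the valuation $\xi$ has any law on $[0,1/2]$.
\end{itemize}
Each kind forms a chain, so the family has width at most three. Assumption~\ref{as:cont} holds with $H=B$ and $\beta=1$. Put
\[
a(\mathcal H_r)=\frac r{2r+1},\qquad a(\mathcal C_r)=\frac{2(r-1)}{2r+1},\qquad a(\mathcal P)=\frac13 .
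\]

\begin{corollary}\label{cor:ex}
Let Assumptions \ref{as:unc}--\ref{as:model} hold for this family, with $f$ known. The constants $C,c>0$ below depend only on $\kappa$, $B$ and $\bar r$.
\begin{enumerate}[label=(\arabic*)]
\item For every sieve, one learner has expected regret at most
\[
\inf_{k\ge1}\Big\{W^*(\Pi_\infty)-W^*(\Pi_k)+C\big(V_k\log^2n/n\big)^{a(\M)}\Big\}
\]
under every model $\M$. Under the models $\mathcal H_r$, a learner with values in $\bigcup_k\Pi_k$ attains the same bound.
\item For the classes of Proposition~\ref{prop:V} with $V\le n$, every learner has worst-case regret at least $c(V/n)^{a(\M)}$ on $\M$, even if $\M$ is known.
\item There is a class of two policies for which every learner that selects a member, possibly at random, has worst-case regret at least $cn^{-r/(2r+1)}$ on $\mathcal C_r$.
\end{enumerate}
\end{corollary}

The fast rate under diminishing returns requires neither a convex policy class nor that the class contain the first-best policy. It applies, for example, to neural networks and to piecewise-linear rules with free knots. By part (3), when $r>2$ no choice of kernel, bandwidth or penalty gives this rate to empirical welfare maximization for all classes.

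\section{Conclusion}

For families of convex dose--response models with finite width, the same regret exponents can be attained adaptively in policy learning as in treatment choice without covariates. Personalization divides the sample size by $V+w$, up to logarithms in terms of dose rules. Nested alternatives are almost free. Each non-nested alternative can cost as much as one more policy parameter, up to the limit in Theorem~\ref{thm:width}. Two questions remain open. One is whether these guarantees can be attained efficiently. The other is what the exact price is for a given family of large width.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs of the Oracle Inequalities}

We work with the score \eqref{eq:dr} and condition on nuisance estimates that satisfy the inequalities in Assumption~\ref{as:nuis}. A known propensity score is the case $\hat f=f$, $\hat m=0$, $\eta=0$. Write $m_i\equiv m(\cdot,X_i)$. Unless stated otherwise, $C$ depends only on $\kappa$.

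\begin{lemma}\label{lem:challenge}
Let $\M$ be a model, $\Lambda$ a bounded affine functional on $\M$, $\gamma>0$ and $g\in\G$. Put $F(\mu)=\Lambda(\mu)-\gamma\|\mu-g\|^2$ and $S=\sup_\M F$. Every maximizing sequence converges in $L_2(\nu)$ to the same $c\in\G$, and
\[
\Lambda(\mu)\le S+\gamma\big(\|\mu-g\|^2-\|\mu-c\|^2\big)\qquad\text{for all }\mu\in\M .
\]
\end{lemma}

\begin{proof}
For $\mu,\mu'\in\M$ and $\theta\in(0,1)$,
\[
S\ge F(\theta\mu+(1-\theta)\mu')=\theta F(\mu)+(1-\theta)F(\mu')+\gamma\theta(1-\theta)\|\mu-\mu'\|^2 .
\]
Taking $\theta=1/2$ shows that maximizing sequences are Cauchy and share a limit $c$. Let $\mu'$ run through such a sequence, subtract $(1-\theta)S$, divide by $\theta$ and let $\theta\to0$. This gives $S\ge F(\mu)+\gamma\|\mu-c\|^2$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\M$ be a model, $u\ge\eps$ and $\dist(g,\M)<u/2$. Then every $\mu\in\M$ satisfies
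\[
\reg(\mu,p_u(g))\le8\rho(\eps;\M)\,\frac{u^2+\|\mu-g\|^2}{\eps^2}.
\]
\end{lemma}

\begin{proof}
Write $\R=\R(u;\M)$. Choose $\mu_0\in\M$ within $u/2$ of $g$. Let $J=\max\{1,\lceil2\|\mu-\mu_0\|/u\rceil\}$ and $\mu_j=\mu_0+(j/J)(\mu-\mu_0)\in\M$. Put $\phi_j=\reg(\mu_j,p_u(g))$. Then $\phi_0\ge0$, and $\phi_1\le\R$ because $\|\mu_1-g\|\le u$.

For $0<j<J$, the second difference $\reg(\mu_{j+1},P)-2\reg(\mu_j,P)+\reg(\mu_{j-1},P)$ does not depend on $P$, since $\mu\mapsto\mu(P)$ is affine. At $P=p_u(\mu_j)$ it is at most $2\R$. Hence $\phi_{j+1}-\phi_j\le(2j+1)\R$, and $\phi_J\le J^2\R$. Finally, $J\le2+2\|\mu-g\|/u$ and $\R\le\rho(\eps;\M)u^2/\eps^2$.
\end{proof}

\begin{lemma}\label{lem:forecast}
In the basic procedure, put $\Delta_{i,e}\equiv\|m_i-g_i\|^2-\|m_i-c_e(g_i,X_i)\|^2$. For each challenger $e$ and each $\alpha\in(0,1)$, with probability at least $1-2\alpha$,
\[
\max_{j\le n}\sum_{i\le j}\Delta_{i,e}\le128\kappa\log\frac1{q_e\alpha^2}+4+10n\eta^2 .
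\]
This holds for any proposals in $\G$ that are determined by the past, $g$ and $x$.
\end{lemma}

\begin{proof}
\emph{The forecast.} Fix $x$ and $\mu\in\G$, and write $v^\tau=\bar c(g^\tau,x)-g^\tau$. Since $\G$ is convex with diameter at most one, step (iii) gives
\[
\|g^{\tau+1}-\mu\|^2\le\|g^\tau-\mu\|^2-\frac2n\langle v^\tau,\mu-g^\tau\rangle+\frac3{n^2}.
\]
Summing over $\tau\le n^2$ yields
\begin{equation}\label{eq:vi}
\E_{g\sim Q_i(x)}\langle\bar c(g,x)-g,\ \mu-g\rangle\le2/n\qquad\text{for all }\mu\in\G .
\end{equation}

\emph{One observation.} Let $\E_i$ denote expectation given the past, $X_i$ and $g_i$. Write $v=c_e(g_i,X_i)-g_i$, $z=z_{i,e}$ and $d_i=d(\cdot,X_i)$. Since $|v|\le1$ and $|Y-\hat m|\le3/2$,
\[
\E_iU_i(v)=\langle v,m_i-g_i\rangle+\langle v,d_i\rangle,\qquad|U_i(v)|\le\tfrac52\kappa,\qquad\big(\E_iU_i(v)^2\big)^{1/2}\le\tfrac52\sqrt\kappa\,\|v\| .
\]
Hence $|z|\le1$ and $\E_iz^2\le8\kappa\lambda^2\|v\|^2=\lambda\|v\|^2/8$. We also have $\exp(\pm z)\le1\pm z+z^2$,
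\[
|\langle v,d_i\rangle|\le\|v\|^2/8+2\|d_i\|^2,\qquad\Delta_{i,e}=2\langle v,m_i-g_i\rangle-\|v\|^2 .
\]
Together these give
\begin{align}
\E_i\exp(z)&\le1+\lambda\langle v,m_i-g_i\rangle+2\lambda\|d_i\|^2,\label{eq:plus}\\
\E_i\exp(-z)&\le1-\lambda\Delta_{i,e}/2+2\lambda\|d_i\|^2.\label{eq:minus}
\end{align}

\emph{Two supermartingales.} Average \eqref{eq:plus} over the challengers with their current normalized weights. Then average over $g_i$, using \eqref{eq:vi} with $\mu=m_i$, and over $X_i$. Given the past, the total weight grows in expectation by a factor of at most $1+2\lambda/n+2\lambda\eta^2$. It starts at one and is at least the weight of $e$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\alpha$,
\[
\log q_e+\sum_{i\le j}z_{i,e}\le\log(1/\alpha)+2\lambda+2\lambda n\eta^2\qquad\text{for all }j\le n .
\]
Next, \eqref{eq:minus}, $|\Delta_{i,e}|\le1$ and $(1-y)\exp(y)\le1$ show that $\exp(\lambda\Delta_{i,e}/2-z_{i,e})$ has mean at most $1+3\lambda\eta^2$ given the past. So with probability at least $1-\alpha$,
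\[
\sum_{i\le j}\big(\lambda\Delta_{i,e}/2-z_{i,e}\big)\le\log(1/\alpha)+3\lambda n\eta^2\qquad\text{for all }j\le n .
\]
Add the last two displays and multiply by $2/\lambda=128\kappa$.
\end{proof}

\begin{lemma}\label{lem:basic}
Suppose that $m(\cdot,X)\in\M_l$ almost surely. For each input policy $\pi$, the output $\hat\pi$ of the basic procedure satisfies
\[
\E[W(\pi)-W(\hat\pi)]\le C\delta_l\Big(1+\frac{\log N+L\log(Ln)+Ln\eta^2}{n\eps^2}\Big)+\frac4n .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:forecast} with $\alpha=1/n$ to the challengers $l$ and $(\pi,l)$. Work on the resulting event, which has probability at least $1-4/n$. Lemma~\ref{lem:challenge} with $\Lambda=0$ gives $\dist(g_i,\M_l)^2\le\Delta_{i,l}$. Therefore
\begin{equation}\label{eq:two}
\sum_{i\le n}\dist(g_i,\M_l)^2\le b,\qquad\sum_{i\le n}\Delta_{i,(\pi,l)}\le b+128\kappa\log N .
\end{equation}
In particular, model $l$ stays active, so $\dist(g_i,\M_l)<u_i(g_i)/2$. By Lemma~\ref{lem:extend}, the supremum in \eqref{eq:challenge} at $(g_i,X_i)$ is at most $\gamma_lu_i(g_i)^2$. Lemma~\ref{lem:challenge} with $\mu=m_i$ then gives
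\begin{equation}\label{eq:step}
m_i(\pi(X_i))-m_i(P_i(g_i))\le\gamma_l\big(u_i(g_i)^2+\Delta_{i,(\pi,l)}\big).
\end{equation}
For every model, the squared distances over the steps at which it is active sum to at most $b+1$. Hence $\sum_iu_i(g_i)^2\le2n\eps^2+8L(b+1)$. The average of the left side of \eqref{eq:step} is thus at most
\[
\frac{8\delta_l}{n\eps^2}\big(2n\eps^2+8L(b+1)+b+128\kappa\log N\big).
\]
Off the event, that average is at most one. Its expectation equals $\E[W(\pi)-W(\hat\pi)]$, because $X_i$ is independent of the past and $g_i\sim Q_i(X_i)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dd}]
Regret is at most one, so a failure of Assumption~\ref{as:nuis} costs at most $\alpha_n$. For the same reason we may fix $k$ and assume $V_k\le n/2$ and $w\le n$. Choose $j$ with $V_k\le2^j<2V_k$. Take any $\pi^*\in\Pi_k$, and let $\pi^\circ$ be its rounded version. By Assumption~\ref{as:cont}, $W(\pi^*)-W(\pi^\circ)\le HK^{-\beta}\le Hn^{-\beta\log n}$.

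The rounded value of $\pi(x)$ is determined by the indicators $\mathbf 1\{t<\pi(x)\}$ at $K$ grid points $t$. By Sauer's lemma, the rounded policies from $\Pi^{(j)}$ have at most $D=(2n'K+1)^{2^j}$ patterns on any $2n'$ points. So Step 1 keeps $N\le D$ policies, and $\log D\le C2^j\log^2n$.

We use the following bound of \citet{behw}. Suppose a countable class of sets has at most $D$ traces on any $2n'$ points, and $n'\zeta\ge8$. Then the probability that $n'$ iid points miss some member of measure greater than $\zeta$ is at most $2D2^{-n'\zeta/2}$. Apply this to the sets on which a rounded policy differs from $\pi^\circ$, with $\zeta=C(\log D+\log n)/n'$. The retained policy $\pi'$ that agrees with $\pi^\circ$ on the first part then satisfies $\E[W(\pi^\circ)-W(\pi')]\le C\eps_k^2$.

We have $L\le Cw\log n$ and $\log(Ln)\le C\log n$. So the fraction in Lemma~\ref{lem:basic} is bounded by a constant in Step 2. The same holds in Step 3, where $N\le1+\log_2n$. Also $\eps_{(0)}^2\le\eps_{(j)}^2\le2\eps_k^2$, so $\rho(\eps_{(0)};\M)\le\rho(\eps_{(j)};\M)\le2\rho(\eps_k;\M)$. Apply the lemma conditionally on the earlier parts of the sample, and use \eqref{eq:list}. This gives
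\[
\E[W(\pi')-W(\hat\pi^{(j)})]+\E[W(\hat\pi^{(j)})-W(\hat\pi)]\le C\big(\rho(\eps_k;\M)+1/n\big).
\]
Add the bounds, take the supremum over $\pi^*$, and then take the infimum over $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
To get (1) from (2), let $X$ be constant and $f\equiv1$, and let the benchmark consist of the rational constant doses. By Assumption~\ref{as:cont}, its optimal welfare is $\max\mu$.

Conversely, assume (1). For $u\le1$, put $q=\max\{2,\lfloor\log\log(3/u)\rfloor\}$ and $s=\lfloor(q3^qu^2)^{-1}\rfloor$. Let $p_u(g)$ be the law of the dose that the sample rule chooses from $s$ observations simulated under $g$. If $s=0$ or $u>1$, choose any lottery.

Let $\mu\in\M$ and $\|\mu-g\|\le u$. The likelihood ratio of one observation is $1+Z=(1+Yg(T))/(1+Y\mu(T))\in[0,3]$. Under $\mu$ we have $\E Z=0$ and
\begin{equation}\label{eq:chi}
\E Z^2=\int\frac{(g-\mu)^2}{1-\mu^2}\,d\nu\le\frac43\|g-\mu\|^2 .
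\end{equation}
Taylor's theorem gives $\E(1+Z)^q\le1+q^23^qu^2$. Let $R$ be the expected regret of the sample rule under $\mu$. Since regret lies in $[0,1]$, H\"older's inequality gives
\[
\reg(\mu,p_u(g))\le\exp(sq3^qu^2)\,R^{1-1/q}\le3R^{1-1/q}.
\]
As $u\to0$, we have $q\to\infty$ and $s=u^{-2+o(1)}$. Hence for each $a'\in(0,a(\M))$ there is a constant $C'$ with $\R(u;\M)\le C'u^{2a'}$ for all $u$. So $\rho(\eps;\M)\le C'\eps^{2a'}$. Since $\eps_k\ge n^{-1/2}$ and $a'$ is arbitrary, Theorem~\ref{thm:main} gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}(1)]
If $w_n=w$, use Theorem~\ref{thm:main}. Otherwise, modify the basic procedure by setting $u_i(g)\equiv\eps$ and discarding no model. Inequalities \eqref{eq:two} still hold with probability at least $1-4/n$.

If $\dist(g_i,\M_l)<\eps/2$, the supremum in \eqref{eq:challenge} is at most $\gamma_l\eps^2$ by Lemma~\ref{lem:extend}. Otherwise it is at most $1\le4\dist(g_i,\M_l)^2/\eps^2$. The proof of Lemma~\ref{lem:basic} now gives
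\[
\E[W(\pi)-W(\hat\pi)]\le8\delta_l\Big(1+\frac{b+128\kappa\log N}{n\eps^2}\Big)+\frac{4b}{n\eps^2}+\frac4n ,
\]
where $b\le C\log(wn)$. Run the sieve selection with $\eps_{(j)}^2=(2^j+w_n)\log^2(wn)/n$. The proof of Theorem~\ref{thm:main} applies with these radii and one additional term, $Cb/(n\eps_{(0)}^2)\le C/w_n$. Since $w_n=n^{a/(a+1)}$, we have $1/w_n=(w_n/n)^a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inclass}]
In the proof of Lemma~\ref{lem:extend}, take $\phi_j=\mu_j(t)-E_u(g)(t)$, and let $\R$ be the worst-case estimation error at radius $u$. The sequence $\phi_j$ is affine and $|\phi_0|,|\phi_1|\le\R$, so $|\phi_J|\le(2J-1)\R\le J^2\R$. The lemma therefore holds for the estimation error, with $\rho^{\rm est}$ in place of $\rho$.

Build the list of models from $\rho^{\rm est}$. Replace each challenger $(\pi,l)$ by two challengers of half the weight. They use the functionals $\Lambda(\mu)=\pm\{\mu(\pi(x))-E_{u_i(g)}(g)(\pi(x))\}$ in \eqref{eq:challenge}. Let the basic procedure return the input policy that maximizes
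\[
\hat W(\pi)=\frac1n\sum_iE_{u_i(g_i)}(g_i)(\pi(X_i)).
\]
Apply Lemma~\ref{lem:forecast} with $\alpha=1/(nN)$ to the $2N$ policy challengers of the true model, and with $\alpha=1/n$ to its model challenger. Inequality \eqref{eq:step} holds with $\Lambda(m_i)$ on the left, for both signs. So with probability at least $1-6/n$, the quantity $\max_\pi|\hat W(\pi)-n^{-1}\sum_im_i(\pi(X_i))|$ is bounded by the first term in Lemma~\ref{lem:basic}. By Hoeffding's inequality,
\[
\E\max_\pi\Big|\frac1n\sum_im_i(\pi(X_i))-W(\pi)\Big|\le C\sqrt{\log(2N)/n}.
\]
Thus Lemma~\ref{lem:basic} holds with this term added. In Steps 2 and 3 the added term is at most $C\eps_k$. The proof of Theorem~\ref{thm:main} now applies, and its output is the rounded version of a member of $\bigcup_k\Pi_k$. Returning that member costs at most $HK^{-\beta}$ more.
\end{proof}

\section{Proofs of the Lower Bounds and the Application}

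In all lower bounds, $f\equiv1$ and $Y\in\{-1,1\}$. By \eqref{eq:chi}, the Kullback--Leibler divergence between single observations under curves $\mu$ and $\mu'$ is at most $\frac43\|\mu-\mu'\|^2$.

\begin{proof}[Proof of Proposition \ref{prop:V}]
Let $X$ be uniform on the given values $x_1,\dots,x_V$. Draw their curves $\mu_1,\dots,\mu_V$ independently from a finitely supported prior on $\M$. By Assumption~\ref{as:cont}, the welfare regret equals $V^{-1}\sum_j\reg(\mu_j,\hat\pi(x_j))$.

Only the observations with $X_i=x_j$ carry information about $\mu_j$. By Markov's inequality, there are at most $s=\lceil2n/V\rceil$ of them with probability at least $1/2$. Each term therefore has expectation at least half the Bayes regret with $s$ observations.

We finish with the minimax theorem of \citet{lecam}. For a dominated experiment, a compact metric action space and a bounded loss that is lower semicontinuous in the action, the minimax risk equals the supremum of the Bayes risks over finitely supported priors. Here that supremum is $R^*(s;\M)$.
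\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}(2)]
\emph{Construction.} Put
\[
J=\min\{w-1,\lfloor n^{a/(a+1)}\rfloor\}\ge w_n/2,\qquad\sigma=\sqrt{J/n},\qquad\gamma=\sigma^{2a}/20 .
\]
Since $J^{a+1}\le n^a$, we have $\gamma\le1/(20J)$ and $\gamma\le n^{-a/(a+1)}$.

Let $\varphi_1,\dots,\varphi_{2J}$ be the first $2J$ sine functions of unit amplitude that vanish at both ends of $[0,1/2]$, extended by zero. They are orthogonal, $\|\varphi_j\|^2=1/4$, and $\varphi_j$ is $7j$-Lipschitz. For $0\le j\le J$, let $\chi_j$ be the tent function of height one centered at $t_j=5/8+j/(4J)$, with support $I_j$ of length $1/(50n)$. These supports are disjoint.

For $0\le l\le J$ and a probability vector $\theta\in\mathbb R^J$, define
\[
\mu_{l,\theta}=-\frac14+\frac18\sum_{j=1}^J\theta_j\varphi_j+\frac\sigma8\theta_l\varphi_{J+l}+\frac14\chi_0+\sum_{\substack{1\le j\le J\\ j\ne l}}\Big(\frac14+\gamma(2\theta_j-1)\Big)\chi_j ,
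\]
with the convention $\theta_0=0$. Let $\M_l=\{\mu_{l,\theta}\}_\theta$. It is convex, and its curves are $50n$-Lipschitz with values in $[-1/2,\gamma]$.

Dose $t_0$ pays $0$. For $j\notin\{0,l\}$, dose $t_j$ pays $\gamma(2\theta_j-1)$. For $l\ge1$, all doses in $I_l$ pay $-1/4$. A curve can be positive only on an interval $I_j$ with $j\notin\{0,l\}$ and $\theta_j>1/2$, and it is then largest at $t_j$.

\emph{Part (a).} Let $u\ge n^{-1/2}$ and $\|g-\mu_{l,\theta}\|\le u$. Put
\[
\hat\theta_j=32\langle g+\tfrac14,\varphi_j\rangle,\qquad\hat y_j=32\langle g+\tfrac14,\varphi_{J+j}\rangle .
\]
These are within $16u$ of $\theta_j$ and of $\sigma\theta_j\mathbf 1\{j=l\}$, respectively.

If $u\ge\sigma/200$, assign $t_0$. The regret is at most $\gamma\le(200u)^{2a}$. If $u<\sigma/200$, assign any $t_j$ with $\hat\theta_j>1/2+16u$ and $\hat y_j<\sigma/4$, and assign $t_0$ if there is none. A selected $j$ has $\theta_j>1/2$. It differs from $l$, since otherwise $\hat y_j>\sigma/2-16u>\sigma/4$. So $t_j$ is optimal. If no $j$ is selected, every $j\ne l$ has $\theta_j\le1/2+32u$, and the regret is at most $64\gamma u$.

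We check that $\gamma u\le u^{2a}$. This is clear when $a\le1/2$. When $1/2<a\le1$, we have $a/(a+1)\ge a-1/2$, so $\gamma\le n^{1/2-a}\le u^{2a-1}$. For radii below $n^{-1/2}$, use the rule for radius $n^{-1/2}$. Then $\rho(\eps;\M_l)\le200^2\eps^{2a}$ for all $l$ and all $\eps\ge n^{-1/2}$.

For the sample rule, replace $\langle g,\varphi_j\rangle$ by $s^{-1}\sum_iY_i\varphi_j(T_i)$ and take $u=5\sqrt{\log n/s}$. By Hoeffding's inequality, all $2J$ averages are within $u/2$ of their means with probability at least $1-4/n^2$. On that event, the same argument applies.

\emph{Part (b).} Let $X$ be uniform on $\{1,\dots,J\}$. In population $l$, the curve at $x$ is $\mu_{l,\theta}$ with $\theta$ the $x$th unit vector. Let $\Pi$ consist of $\pi_0\equiv t_0$ and $\pi_1(x)=t_x$.

For $l\ge1$, populations $0$ and $l$ differ by $\sigma\varphi_{J+l}/8$ when $X=l$, and by at most $1/2$ on $I_l$. The divergence between the two samples is at most
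\[
\frac{4n}3\Big(\frac{\sigma^2}{256J}+\frac1{200n}\Big)<\frac1{50}.
\]
By Pinsker's inequality, their total variation distance is at most $1/10$.

Let $h_x$ be the expected mass that $\hat\pi(x)$ puts on $I_x$ in population $0$. If the average of the $h_x$ is at most $1/2$, then $\E W(\hat\pi)\le\gamma/2$ in population $0$, while $W(\pi_1)=\gamma$. Otherwise some $l$ has $h_l>1/2$. In population $l$, the expected mass of $\hat\pi(l)$ on $I_l$ is then at least $2/5$. Hence
\[
\E W(\hat\pi)\le\gamma-\frac1{10J}\le-\gamma,
\]
while $W(\pi_0)=0$. In both cases the regret is at least $\gamma/2=(J/n)^a/40\ge(w_n/n)^a/80$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Constants may depend on $B$ and $\bar r$.

\emph{The dose rule.} It suffices to treat $u\le1$. Let $I$ be the set of $r\in[1,\bar r]$ for which $\mathcal H_r$ has a member within $u$ of $g$. If $I$ is nonempty, choose $\hat r\in I$ with $\hat r\ge\sup I-1/(2\log(3/u))$. Choose $\tilde\mu\in\mathcal H_{\hat r}$ within $u$ of $g$, and assign a maximizer $\hat t$ of $\tilde\mu$. If $I$ is empty, randomize uniformly over an interval of length $u^{2/3}$ on which the average of $g$ is largest. Below, $\|\mu-g\|\le u$ and $D=\mu-\tilde\mu$, so $\|D\|\le2u$.

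\emph{Smooth curves.} Let $\mu\in\mathcal H_r$, so $r\in I$. Put $r'=\min\{r,\hat r\}$ and $h=u^{2/(2r+1)}$. Since $h\ge u$, we have $h^{r'}\le2h^r$. On any interval of length $h$, the function $D$ is within $Ch^{r'}$ of a Taylor polynomial of degree below $\bar r$. If $r'>1$, their derivatives are within $Ch^{r'-1}$. All norms on polynomials of bounded degree are equivalent, so rescaling the interval gives
\[
\sup|D|\le C(uh^{-1/2}+h^{r'})\le Ch^r,\qquad\sup|D'|\le Ch^{r-1}\quad\text{if }r'>1 .
\]
The regret is at most $2\sup|D|\le Cu^{2a(\mathcal H_r)}$.

\emph{Diminishing returns.} If $\mu\in\mathcal C_r$, then $r'\ge3/2$. Let $t^*$ maximize $\mu$. Strong concavity and the choice of $\hat t$ give
\[
\tfrac12(t^*-\hat t)^2\le\mu(t^*)-\mu(\hat t)\le D(t^*)-D(\hat t)\le|t^*-\hat t|\sup|D'| .
\]
So the regret is at most $2\sup|D'|^2\le Cu^{2a(\mathcal C_r)}$.

\emph{Pricing.} Let $\mu\in\mathcal P$. Then $0\le\mu(t)\le t$, $\mu=0$ on $(1/2,1]$, and $\mu(t')\ge\mu(t)-(t-t')$ for $t'\le t$.

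Suppose $I$ is empty, and put $h=u^{2/3}$. Some interval of length $h$ has $\mu$-average at least $\max\mu-h$. Indeed, take the one ending at a maximizer, or any interval if that maximizer is below $h$. Averages of $\mu$ and $g$ over such intervals differ by at most $u/\sqrt h=h$. So the regret is at most $3u^{2/3}$.

Suppose $I$ is nonempty, and put $h=u^{2/3}/4$. The curve $\tilde\mu$ is $B$-Lipschitz. Hence $D(t)$ exceeds the average of $D$ over $[t-h,t]$, or over $[0,h]$ if $t<h$, by at most $(B+1)h$. It falls below the average over $[t,t+h]$, or over $[1-h,1]$ if $t>1-h$, by at most $(B+1)h$. Each average is at most $2u/\sqrt h$ in absolute value. So $\sup|D|$ and the regret are at most $Cu^{2/3}$.

Part (1) now follows from Theorem~\ref{thm:main}. Its last claim follows from Corollary~\ref{cor:inclass} with $E_u(g)=\tilde\mu$, taken to be zero when $I$ is empty.

\emph{Lower bounds.} We use the usual two-point method. If $\|\mu_+-\mu_-\|^2\le1/s$, samples of size $s$ under the two curves are within $5/6$ in total variation. So under one of the curves, any rule has expected regret at least $G/12$, where $G$ is the infimum over permitted doses of the sum of the two regrets. When all doses are permitted,
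\[
G=\max\mu_++\max\mu_--\max(\mu_++\mu_-).
\]
Let $\phi$ be smooth, with values in $[0,1]$, support in $(-1/8,1/8)$ and $\phi=1$ on $[-1/16,1/16]$. Put $\psi(y)=y\phi(y)$ and $h=s^{-1/(2r+1)}$, with $r=1$ for $\mathcal P$. For a small enough constant $c>0$, the following pairs lie in the stated models and satisfy $\|\mu_+-\mu_-\|^2\le1/s$:
\begin{align*}
\mathcal H_r:&\quad\mu_\pm(t)=\pm ch^r\phi\big(\tfrac{t-1/2}h\big),&&G=ch^r;\\
\mathcal C_r:&\quad\mu_\pm(t)=-(t-\tfrac12)^2\pm ch^r\psi\big(\tfrac{t-1/2}h\big),&&G\ge c^2h^{2r-2}/2;\\
\mathcal P:&\quad\mu_\pm(t)=\min\{t,\tfrac14\}\mathbf 1\{t\le\tfrac12\}\pm ch\,\phi\big(\tfrac{t-3/8}h\big),&&G=ch .
\end{align*}
For the second pair, evaluate $\mu_\pm$ at $1/2\pm ch^{r-1}/2$. For the third, $\mu_\pm(t)/t$ is nonincreasing when $c$ is small. Hence $R^*(s;\M)$ is at least a constant times $s^{-a(\M)}$, and Proposition~\ref{prop:V} gives part (2).

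For part (3), take the constant doses $1/4$ and $3/4$, let $s=n$, and use
\[
\mu_\pm(t)=-(t-\tfrac12)^2\pm ch^r\phi\big(\tfrac{t-3/4}h\big)\in\mathcal C_r .
\]
For either dose, the two regrets relative to this class sum to $ch^r$. The same two-point argument gives the claim.
\end{proof}

\end{document}
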